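\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\trdeg}{\operatorname{tr.deg}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}
\title{Abelian integrals and analytic equations for the optimal time of single-input linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the chain of integrators, the optimal time is a root of an explicit polynomial equation. We determine all controllable single-input linear systems with analytic matrices whose optimal time $\theta(x)$, under the constraint $|u|\le1$, satisfies a nontrivial analytic equation $P(\theta(x),x)=0$ near the origin or, equivalently, is semianalytic there. In dimension $n\ge3$ such an equation forces the system to be \emph{Abelian}: its moment functions come from meromorphic differentials on a compact Riemann surface. For $n=3$ this is also sufficient; in general, one algebraic non-resonance condition must be added. For systems with polynomial matrices the criterion reduces to an explicit list. In particular, an autonomous system of dimension $n\ge3$ has such an equation if and only if its matrix is nilpotent or is diagonalizable with commensurable eigenvalues.
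\end{abstract}

\section{Introduction}

Explicit solutions of the linear time-optimal control problem are rare. Near the origin, the maximum principle gives $n$ equations for $n-1$ switching times and the optimal time $\theta$, and the difficulty is to eliminate the switching times. For the chain of integrators this was done by V.~I.~Korobov and G.~M.~Sklyar \cite{KS}, who used the Markov moment problem \cite{M,KN} and found $\theta$ as a root of an explicit polynomial. The method was carried over to certain power moment problems with gaps \cite{KS2,KB}. Algebraic elimination has also been applied to systems with rational eigenvalues \cite{PC} and to reachable sets of integrators \cite{HH}. For general systems one has the theory of subanalytic sets \cite{Br} and, under additional conditions, successive approximations \cite{JMAA,SI2}.

K.~V.~Sklyar and S.~Yu.~Ignatovich \cite{SI} described the invariants of linear systems with analytic matrices and found which nonlinear systems can be mapped to them. One of their reasons was to apply the moment methods just mentioned. This raises the question of how far the elimination can go: for which invariants does the optimal time satisfy \emph{any} equation
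\begin{equation}\label{eqP}
P(\theta(x),x)=0,
\end{equation}
where $P\not\equiv0$ is analytic near the origin?

We answer this question for controllable systems with one input. For $n\le2$ an equation always exists. For $n\ge3$ its existence turns out to have a global consequence: the integrals in the moment equalities must be Abelian integrals on an algebraic curve. The converse is true for $n=3$, and for arbitrary $n$ it is true exactly when a non-resonance condition holds (Theorem~\ref{T_origin}). Abelian systems, resonant or not, are characterized by the existence of an equation near almost all points that are close to the origin and require $n-3$ switchings (Theorem~\ref{T_dich}). The class of systems with an equation includes ones for which $P$ is built from Riemann's theta function. On the other hand, among autonomous systems with $n\ge3$ it contains only the chain of integrators and the diagonalizable systems with commensurable eigenvalues. For $n\ge4$ the same is true for the equation of the switching surface (Theorem~\ref{T_aut}). So an arithmetic restriction on the spectrum, such as the one in \cite{PC}, is forced by the problem itself.

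Two classical results are close to ours. W.~F.~Osgood \cite{Os} found an analytic map from $\CC^2$ to $\CC^3$ whose components satisfy no analytic relation; we show that every non-Abelian system with $n\ge3$ produces a map with the same property. The theorem of S.~Lie and W.~Wirtinger, see \cite{Li}, obtains Abelian integrals from a hypersurface that is a sum of curves in two different ways. In our case there is only one such representation, and algebraicity comes from analyticity at a singular point. We are not aware of an earlier result of this kind.

Section~\ref{back} states the problem and reduces it to a question on alternating sums of integrals. This question is solved in Section~\ref{main}. Section~\ref{next} contains the theorems on control systems.

\section{Background and statement of the problem}\label{back}

Consider the system
\begin{equation}\label{lin}
\dot x=A(t)x+b(t)u, \ \ x\in\R^n, \ \ |u|\le1,
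\end{equation}
where $A(t)$ and $b(t)$ are real analytic near $t=0$. Denote by $\theta(x)$ the least time in which the point $x$, given at $t=0$, can be steered to the origin. Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and put
\begin{displaymath}
g(t)=-\Phi^{-1}(t)b(t), \qquad f(t)=\int_0^tg(\tau)\,d\tau .
\end{displaymath}
A control steers $x$ to the origin in time $\theta$ if and only if $x=\int_0^\theta g(t)u(t)\,dt$. Throughout, the system is assumed controllable, i.e., the \emph{moment functions} $g_1,\ldots,g_n$ are linearly independent. Their complex span $V$ is the space of solutions of the equation
\begin{equation}\label{ode}
w^{(n)}=\gamma_1(t)w+\gamma_2(t)\dot w+\cdots+\gamma_n(t)w^{(n-1)}.
\end{equation}
Here $\gamma=(\Delta^0,\ldots,\Delta^{n-1})^{-1}\Delta^n$, where $\Delta^k=(\frac{d}{dt}-A)^kb$, is the vector of \emph{invariants} of the system \cite{K,SI}. The properties studied below are preserved by constant linear changes of $x$, so they depend on the invariants only.

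After such a change we have $g_i(t)=t^{k_i}(1+O(t))$ with $k_1<\cdots<k_n$. Take $\delta>0$ so small that $g$ is holomorphic for $|t|<2\delta$ and the Wronskians of all subfamilies of $g_1,\ldots,g_n$ have no zeros in $(0,\delta]$; later we decrease $\delta$ when needed. Then the following Chebyshev property holds \cite[Ch.~XI]{KaSt}.

\medskip
(C) \emph{A nontrivial real linear combination of $r$ of the functions $g_i$ has at most $r-1$ zeros in $(0,\delta]$, counted with multiplicity.}
\medskip

In particular, vectors $g(t_j)$ at distinct points of $(0,\delta]$, together with some of the vectors $\dot g(t_j)$ at the same points, are linearly independent if their total number is at most $n$. We also use the standard consequences of (C), see \cite{KN,JMAA}. The set $U=\{x:\theta(x)<\delta\}$ is an open neighborhood of the origin, $\theta(x)$ is continuous in $U$, and the optimal control is unique. A control on $[0,\theta]$, $\theta\le\delta$, is optimal if and only if it equals $\pm1$ and has at most $n-1$ switchings. Put $\bt=(t_1,\ldots,t_{n-1})$ and
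\begin{equation}\label{y}
y(\bt)=f(t_1)-f(t_2)+\cdots+(-1)^{n}f(t_{n-1}).
\end{equation}
Then the graph of $\theta(x)$ over $U$ consists of the pairs $(\theta,x)$ such that
\begin{equation}\label{graph}
x=\pm\bigl(f(\theta)-2y(\bt)\bigr), \qquad \delta>\theta\ge t_1\ge\cdots\ge t_{n-1}\ge0 .
\end{equation}
If \eqref{graph} holds, we say that $\bt$ \emph{represents} $x$.

\begin{dfn}\label{def_eq}
The optimal time \emph{satisfies an analytic equation near $x^0\in U$} if \eqref{eqP} holds for all $x$ close to $x^0$, where $P$ is a nonzero germ of a real analytic function at $(\theta(x^0),x^0)$.
\end{dfn}

This is a weak requirement. It holds if $\theta(x)$ is given piecewise by finitely many formulas built from functions analytic at $x^0$ by arithmetic operations and radicals. It also holds if the graph is \emph{semianalytic} near $(\theta(x^0),x^0)$, i.e., is a finite union of sets given by finitely many analytic equations and inequalities, since the graph has no interior points.

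\textbf{Elimination Problem.} \emph{To find all systems \eqref{lin} whose optimal time satisfies an analytic equation near the origin.}

Let us pass to the complex domain. We say that a holomorphic germ $y:(X,p)\to\CC^n$ \emph{satisfies an analytic relation at $p$} if $\Psi\circ y=0$ for a nonzero holomorphic germ $\Psi$ at $y(p)$. The germ $y$ is \emph{finite} if $p$ is isolated in $y^{-1}(y(p))$. The image of a finite germ is analytic of dimension $\dim X$, so a finite germ with $\dim X=n-1$ satisfies an analytic relation. For this and other general facts on analytic sets we refer to \cite{Lo}.

\begin{lem}\label{L_red}
For $n\ge2$ and $x^0\in U$, the following statements are equivalent:

(i) the optimal time satisfies an analytic equation near $x^0$;

(ii) \eqref{eqP} holds near $x^0$ for a function $P$ of class $C^\infty$ whose Taylor series at $(\theta(x^0),x^0)$ is nonzero;

(iii) the map \eqref{y} satisfies an analytic relation at every $\bt^0$ representing $x^0$.
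\end{lem}

\emph{Proof.} Clearly, (i) implies (ii). Assume (ii), put $\theta^0=\theta(x^0)$, and take $\bt^0$ with the corresponding sign in \eqref{graph}. The function $P(\theta,\pm(f(\theta)-2y(\bt)))$ vanishes on an open set whose closure contains $(\theta^0,\bt^0)$, so its Taylor series there is zero. Expand the Taylor series of $P(\theta,\pm(f(\theta)-2y))$ in powers of $\theta-\theta^0$. Any nonzero coefficient is a formal power series in $y-y(\bt^0)$ that vanishes after the substitution \eqref{y}. By (C), the map \eqref{y} has generic rank $n-1$. A.~M.~Gabrielov's theorem \cite{Ga,BCR} implies that a holomorphic germ into $\CC^n$ of generic rank $n-1$ which satisfies a nonzero formal relation also satisfies a nonzero convergent one. This gives (iii).

Assume (iii). For each sign, the parameters representing $x^0$ form a compact set. Cover it by finitely many open sets on each of which one relation $\Psi(y(\bt))=0$ holds. All points close to $x^0$ are represented by parameters from these open sets. Hence the product of the functions $|\Psi(\frac12(f(\theta)\mp x))|^2$ can be taken as $P$.
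\qed

The origin is represented only by $\bt=0$, so the problem takes the following form.

\textbf{Elimination Problem (reformulated).} \emph{To find all spaces $V$ for which the alternating sum \eqref{y} satisfies an analytic relation at $\bt=0$.}

For $n=1$ the equation is $x^2=f(\theta)^2$, and for $n=2$ the germ $y=f(t_1)$ is finite. From now on $n\ge3$. Then $y$ is never finite at $0$, since it is constant along the line $t_1=t_2$ when the other variables are fixed.

\begin{ex}\label{ex_osg}\rm
For the system $\dddot\xi+\ddot\xi=u$, the space $V$ is spanned by $1,t,e^t$. In this basis $y=h\,(1,t_2,e^{t_2})+O(h^2)$, where $h=t_1-t_2$. The lowest homogeneous part of a relation $\Psi$ would vanish at $(1,t,e^t)$ for all $t$, which is impossible. This is essentially Osgood's example. Note that $y_3=2e^{y_2/y_1}\sinh(y_1/2)$. Thus, the absence of an analytic equation does not exclude formulas with essential singularities.
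\end{ex}

\begin{dfn}\label{def_ab}
The system \eqref{lin} is \emph{Abelian} if there exist a compact Riemann surface $C$, meromorphic differentials $\omega_1,\ldots,\omega_n$ on $C$, and a holomorphic map $\varphi$ from a neighborhood of $0\in\CC$ to $C$ such that
\begin{displaymath}
g_i(t)\,dt=\varphi^*\omega_i, \ \ i=1,\ldots,n.
\end{displaymath}
\end{dfn}

The change of time $\varphi$ may be transcendental. To express the definition through the equation \eqref{ode}, denote by $\FF$ the field generated over $\CC$ by the functions
\begin{equation}\label{field}
\frac vw, \qquad \frac1w\,\frac{d}{dt}\Bigl(\frac vw\Bigr), \qquad v,w\in V, \ w\ne0 .
\end{equation}
Put $r_i=g_i/g_1$ and $s=r_2$. Then $\FF$ is generated by the finitely many functions $r_i$ and $\dot r_i/g_1$. We claim that \emph{the system is Abelian if and only if $\trdeg\FF=1$}. Indeed, for an Abelian system the functions \eqref{field} are pullbacks of meromorphic functions on $C$. Conversely, if $\trdeg\FF=1$, then $\FF$ is the function field of a compact Riemann surface $C$. Its inclusion into the field of meromorphic functions of $t$ defines $\varphi$, and one takes $\omega_i=r_i\,(g_1/\dot s)\,ds$.

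\section{Analytic relations between alternating sums of integrals}\label{main}

We begin with a local analog of the classical fact that the meromorphic functions on a compact complex manifold form a field whose transcendence degree is at most the dimension. Here an analytic relation takes the place of compactness.

Let $X$ be an irreducible analytic germ at a point $p$, $\dim X=n-1$, and let $\OO$ be its local ring. For a holomorphic germ $y:(X,p)\to\CC^n$, denote by $R\subset\OO$ the ring of all compositions $H\circ y$, where $H$ is holomorphic at $y(p)$. Let $\KK$ be the field of fractions of $R$.

\begin{lem}\label{L_fib}
Suppose $y$ satisfies an analytic relation at $p$.

(a) There exist $\psi_1,\ldots,\psi_n\in R$, not all zero, such that $\sum\psi_i\,dy_i=0$ on the regular part of $X$.

(b) If $h_1,\ldots,h_N\in\OO$ are algebraic over $\KK$ and $F$ is an irreducible component of the germ $y^{-1}(y(p))$, then
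\begin{displaymath}
\trdeg\CC(h_1|_F,\ldots,h_N|_F)\le\dim F .
\end{displaymath}
\end{lem}

\emph{Proof.} (a) Take a relation $\Psi$ with the least order of vanishing at $y(p)$ and put $\psi_i=(\partial\Psi/\partial y_i)\circ y$. By minimality, not all $\psi_i$ are zero.

(b) The ring $R$ is a Noetherian local domain, and $\dim R\le n-1$ because of the relation. Let $\mathfrak m$ be its maximal ideal and $\mathfrak p\subset\OO$ the ideal of $F$. Put $B=R[h_1,\ldots,h_N]$ and $\mathfrak q=\mathfrak p\cap B$. Then $\mathfrak q\cap R=\mathfrak m$, and the residue field of $\mathfrak q$ is $\CC(h|_F)$. Since $B$ is algebraic over $R$, the dimension inequality \cite[Theorem~15.5]{Ma} gives
\begin{displaymath}
\hgt\mathfrak q+\trdeg\CC(h|_F)\le\hgt\mathfrak m\le n-1 .
\end{displaymath}
The prime $\mathfrak p$ is minimal over $\mathfrak m\OO$, hence over $\mathfrak q\OO$. Therefore $\hgt\mathfrak q\ge\hgt\mathfrak p$ by \cite[Theorem~15.1]{Ma}. Finally, $\hgt\mathfrak p=n-1-\dim F$.
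\qed

Denote by $\psi(\bt)$ the vector product of the $n-1$ vectors
\begin{displaymath}
g(t_1), \ \ \frac{g(t_2)-g(t_1)}{t_2-t_1}, \ \ g(t_3),\ \ldots,\ g(t_{n-1}).
\end{displaymath}
It is holomorphic, also for $t_1=t_2$, and $\psi(\bt)\cdot g(t_j)=0$ for all $j$. Thus $\psi(\bt)\cdot g$ is the switching function. We use the following observation.

\medskip
(N) \emph{For a fixed $l$, the $n-1$ ratios $\psi_i/\psi_l$, $i\ne l$, are rational functions of the quantities $r_k(t_j)$, and they are algebraically independent over $\CC$.}
\medskip

The first statement is clear. For the second, take distinct $t_j\in(0,\delta)$. By (C), all $\psi_l(\bt)$ are nonzero and the $t_j$ are simple zeros of $\psi(\bt)\cdot g$. By the implicit function theorem, the ratios are local coordinates near such a point.

\begin{thm}[On algebraization]\label{T_alg}
Let $n\ge3$, let $c_3,\ldots,c_{n-1}$ be nonzero numbers, and let $\bt^0\in[0,\delta)^{n-1}$ be such that $t^0_1=t^0_2$. If the map
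\begin{displaymath}
y(\bt)=f(t_1)-f(t_2)+\sum_{j=3}^{n-1}c_jf(t_j)
\end{displaymath}
satisfies an analytic relation at $\bt^0$, then the system is Abelian.
\end{thm}

\emph{Proof.} The relation persists at all points close to $\bt^0$. So we may assume that $t^0_1=t^0_2$ and that $t^0_2,t^0_3,\ldots,t^0_{n-1}$ are distinct points of $(0,\delta)$. We apply Lemma~\ref{L_fib} to $X=(\CC^{n-1},\bt^0)$. By (C), the differential of $y$ at $\bt^0$ has rank $n-2$. Hence the fiber of $y$ through $\bt^0$ is, as a germ, the line
\begin{displaymath}
F=\{(\tau,\tau,t^0_3,\ldots,t^0_{n-1})\}.
\end{displaymath}
Also by (C), $\psi_l(\bt^0)\ne0$ for some $l$. The covector from Lemma~\ref{L_fib}(a) annihilates all $g(t_j)$, so it is proportional to $\psi(\bt)$. Therefore
\begin{equation}\label{inK}
\psi_i/\psi_l\in\OO\cap\KK, \ \ i=1,\ldots,n .
\end{equation}

\emph{Step 1: plane projections.} Put $T=\{t^0_3,\ldots,t^0_{n-1}\}$, and let $V_T\subset V$ be the subspace of functions vanishing on $T$. It has dimension three; let $e=(e_1,e_2,e_3)$ be its basis. At a point of $F$, the function $\psi\cdot g$ belongs to $V_T$ and has a double zero at $\tau$. So its coordinates in the basis $e$ are proportional to $q(\tau)=e(\tau)\times\dot e(\tau)$. By \eqref{inK} and Lemma~\ref{L_fib}(b), the point $q(\tau)$ moves along an algebraic curve in the projective plane. Since
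\begin{displaymath}
q\times\dot q=\det(e,\dot e,\ddot e)\,e, \qquad \det(e,\dot e,\ddot e)\not\equiv0,
\end{displaymath}
the point $e(\tau)$ moves along the dual curve, which is also algebraic. Thus, ratios of functions from $V_T$ generate a field of transcendence degree one. Denote by $\mathbb L$ its algebraic closure in the field of meromorphic functions in the disc $|t|<2\delta$.

\emph{Step 2: the ratios $r_i$.} We show that all $r_i$ belong to $\mathbb L$. For $n=3$ we have $V_T=V$, and there is nothing to prove. For $n\ge4$, let $T_j$ be obtained from $T$ by a small shift of the point $t^0_j$. Step~1 applies to $T_j$ as well. The space $V_T\cap V_{T_j}$ has dimension two; let $v,w$ be its basis. The function $v/w\in\mathbb L$ is not constant, so all ratios of functions from $V_{T_j}$ are algebraic over $\CC(v/w)$. Hence $V_{T_j}\subset\mathbb Lw=\mathbb Le_1$. By comparing dimensions, $V_T+V_{T_j}$ consists of all functions from $V$ that vanish on $T\setminus\{t^0_j\}$. These spaces, for $j=3,\ldots,n-1$, span $V$. Therefore $V\subset\mathbb Le_1$, as required.

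It follows that the functions $r_k(t_j)$ generate a field of transcendence degree at most $n-1$. By (N), the ratios $\psi_i/\psi_l$, $i\ne l$, form its transcendence basis. Let $\overline\KK$ be the algebraic closure of $\KK$ in the field of fractions of $\OO$. By \eqref{inK},
\begin{equation}\label{rinK}
r_k(t_1)\in\overline\KK, \ \ k=1,\ldots,n .
\end{equation}

\emph{Step 3: the common factor.} The Jacobian of the functions $y_i$, $i\ne l$, equals $(t_2-t_1)\psi_l(\bt)$ up to a nonzero constant. So there are meromorphic vector fields $\partial_i$, $i\ne l$, such that $\partial_iy_k=\delta_{ik}$ for $k\ne l$. Moreover, $\partial_iy_l=-\psi_i/\psi_l\in\KK$. By the chain rule, $\partial_i$ maps $R$ into $\KK$. Hence it preserves $\KK$ and therefore also $\overline\KK$. Since $\partial y/\partial t_1=g(t_1)$, we have
\begin{displaymath}
\frac1{g_1(t_1)}\,\frac{\partial}{\partial t_1}=\sum_{i\ne l}r_i(t_1)\,\partial_i .
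\end{displaymath}
By \eqref{rinK}, this vector field preserves $\overline\KK$. Applying it to $s(t_1)$, we see that both $s(t_1)$ and $\dot s(t_1)/g_1(t_1)$ belong to $\OO\cap\overline\KK$. By Lemma~\ref{L_fib}(b), their restrictions to $F$ are algebraically dependent. Thus $\dot s/g_1$ is algebraic over $\CC(s)$. By Step~2, so are $r_i$ and $\dot r_i/g_1=(dr_i/ds)\,\dot s/g_1$. Hence $\trdeg\FF=1$.
\qed

To study the converse, we realize the sum \eqref{y} in an algebraic group.

\begin{dfn}\label{def_model}
A \emph{model} of the system consists of a connected commutative complex algebraic group $G$, a holomorphic germ $\iota:(\CC,0)\to(G,0)$ whose image lies in an algebraic curve, and a holomorphic local homomorphism $\pi:(G,0)\to(\CC^n,0)$, such that $\pi\circ\iota=f$. The forms $\Omega_i=d\pi_i$ extend to closed translation invariant algebraic forms on $G$. We require that they do not all vanish on any algebraic subgroup of positive dimension.
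\end{dfn}

Every Abelian system has a model. Indeed, let $D$ be an effective divisor on $C$, supported at the poles of the $\omega_i$, which bounds the orders of these poles, and let $J$ be the generalized Jacobian of $(C,D)$. By M.~Rosenlicht's theorem \cite[Ch.~V]{Se}, each differential with poles bounded by $D$ is the pullback of an invariant form under the Abel map $C\setminus D\to J$. The point $\varphi(0)$ is not a pole since the $g_i$ are holomorphic, and we normalize the Abel map to send it to zero. It remains to compose this map with $\varphi$ and to divide $J$ by the largest connected algebraic subgroup on which the $n$ invariant forms vanish.

If $Y\subset G$ is an irreducible algebraic subvariety, then the subgroup $H$ generated by $Y-Y$ is connected and algebraic, and it is a finite sum of copies of $Y-Y$ \cite[I.2.2]{Bo}. Hence an invariant form that vanishes on $Y$ also vanishes on $H$. In particular, a model has the following property.

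\medskip
(M) \emph{The forms $\Omega_i$ do not all vanish on any irreducible algebraic subvariety of $G$ of positive dimension.}
\medskip

Fix a model and put
\begin{displaymath}
\sigma(\bt)=\iota(t_1)-\iota(t_2)+\cdots+(-1)^n\iota(t_{n-1}), \ \ \mbox{ so that } \ \ y=\pi\circ\sigma .
\end{displaymath}
Let $S\subset G$ be the Zariski closure of the image of $\sigma$. It is irreducible, and it lies in the closure of a sum of $n-1$ algebraic curves. Since $y$ has generic rank $n-1$, we have $\dim S=n-1$, and the forms $\Omega_i$ have generic rank $n-1$ on $S$. The line $t_1=t_2$ is already contracted by $\sigma$, so the map $\pi|_S$ has a chance to be finite. For $\tau=(\tau_1,\ldots,\tau_{n-3})$, put $\sigma'(\tau)=\sigma(0,0,\tau)$.

\begin{lem}\label{L_gen}
The map $\pi|_S$ is finite at $\sigma'(\tau)$ for all small $\tau\in\CC^{n-3}$ outside a proper analytic subset. For $n=3$ this means that it is finite at $0$.
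\end{lem}

\emph{Proof.} The points at which a holomorphic map is not finite form an analytic set (the Cartan--Remmert theorem). So it suffices to exclude the case when $\pi|_S$ is not finite at $\sigma'(\tau)$ for any $\tau$. Suppose this is the case. Take a small complex ball $B$ whose center has distinct coordinates in $(0,\delta)$. By (C), we may assume that $\pi\circ\sigma'$ embeds $B$ onto a manifold $N$ of dimension $n-3$, and that the tangent spaces
\begin{equation}\label{tang}
T_{\pi(\sigma'(\tau))}N=\operatorname{span}\{g(\tau_1),\ldots,g(\tau_{n-3})\}, \ \ \tau\in B,
\end{equation}
are different for different $\tau$.

The analytic set $S\cap\pi^{-1}(N)$ contains the connected manifold $\sigma'(B)$. They do not coincide near any point of $\sigma'(B)$, since $\pi$ is injective on $\sigma'(B)$. Hence $\sigma'(B)$ lies in an irreducible component $E$ of $S\cap\pi^{-1}(N)$ with $\dim E\ge n-2$. Since $\pi(E)=N$, the generic rank of $\pi|_E$ equals $n-3$.

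The set $E$ contains no regular point of $S$ at which $\pi|_S$ is an immersion. All other points of $S$ form a proper algebraic subset. Therefore $\dim E=n-2$, and $E$ contains a nonempty open piece $Y^0$ of an irreducible algebraic variety $Y$ of dimension $n-2$. We may assume that $Y^0$ consists of regular points of $Y$ and that $\pi|_{Y^0}$ has constant rank $n-3$. The rule
\begin{displaymath}
p\mapsto(\Omega_1,\ldots,\Omega_n)(T_pY)
\end{displaymath}
defines a rational map from $Y$ to a Grassmannian. Its value at $p\in Y^0$ is $T_{\pi(p)}N$. Since the spaces \eqref{tang} are different, its fibers in $Y^0$ coincide with those of $\pi$. Hence the fibers of $\pi|_{Y^0}$ are pieces of algebraic curves. This contradicts (M).
\qed

At the origin, only one local branch of $S$ matters. Let $\nu:\widetilde S\to S$ be the normalization. The germ $\sigma$ has a smooth source and generic rank $\dim S$, so it lifts uniquely: $\sigma=\nu\circ\widetilde\sigma$. Put $o=\widetilde\sigma(0)$ and $\widetilde\pi=\pi\circ\nu$. The analytic germ $(\widetilde S,o)$ is irreducible, since $\widetilde S$ is normal.

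\begin{dfn}\label{def_res}
A model is \emph{resonant} if there exists an irreducible algebraic subvariety $Y\subset\widetilde S$ containing $o$ on which the forms $\nu^*\Omega_1,\ldots,\nu^*\Omega_n$ span, over $\CC$, a space of dimension less than $\dim Y$.
\end{dfn}

\begin{thm}\label{T_rel}
Let $n\ge3$. The map \eqref{y} satisfies an analytic relation at $\bt=0$ if and only if the system is Abelian and its model is non-resonant. This does not depend on the choice of the model. If the condition holds, then $\widetilde\pi$ is finite at $o$.
\end{thm}

\emph{Proof.}
\emph{Necessity.} The system is Abelian by Theorem~\ref{T_alg}; take any model. Let $\Psi$ be a relation. The function $\Psi\circ\widetilde\pi$ vanishes on the image of $\widetilde\sigma$, which contains open subsets of $\widetilde S$ arbitrarily close to $o$. By irreducibility, it vanishes on $(\widetilde S,o)$. So Lemma~\ref{L_fib} applies to $\widetilde\pi$.

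Up to a factor, there is exactly one linear relation between the forms $\Omega_i$ on $S$ with meromorphic coefficients. The ratios of its coefficients are rational functions on $S$, and their pullbacks under $\sigma$ are $\psi_i/\psi_l$. By (N),
\begin{equation}\label{basis}
\mbox{these $n-1$ ratios form a transcendence basis of }\CC(S).
\end{equation}
By Lemma~\ref{L_fib}(a) they belong to $\KK$. Hence the coordinates $h_1,\ldots,h_N$ of an affine neighborhood of $o$ in $\widetilde S$ are algebraic over $\KK$.

Let $F$ be an irreducible component of the germ $\widetilde\pi^{-1}(0)$. By Lemma~\ref{L_fib}(b), its Zariski closure has dimension $\dim F$. So the forms $\nu^*\Omega_i$, which vanish on $F$, vanish on this closure. Since $\nu$ is finite, (M) gives $\dim F=0$. Thus $\widetilde\pi$ is finite at $o$. If a variety $Y$ from Definition~\ref{def_res} existed, then $\widetilde\pi$ would map the germ $(Y,o)$ into a linear subspace of dimension less than $\dim Y$. This is impossible for a finite map.

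\emph{Sufficiency.} Take a non-resonant model. Since $y=\widetilde\pi\circ\widetilde\sigma$, it suffices to prove that $\widetilde\pi$ is finite at $o$. We use an argument of J.~Ax \cite{Ax}. Suppose that $\widetilde\pi^{-1}(0)$ contains an irreducible germ of a curve $F$ at $o$, and let $Y$ be its Zariski closure. Denote by $\eta_i$ the restrictions of $\nu^*\Omega_i$ to $Y$. Renumber them so that $\eta_1,\ldots,\eta_m$ is a maximal subfamily independent over $\CC(Y)$.

Since $F$ is Zariski dense in $Y$, a general point of $F$ is a regular point of $Y$ at which $\eta_1,\ldots,\eta_m$ are independent. They annihilate the tangent vector $\xi$ of $F$, so $m<\dim Y$. For $k>m$, write $\eta_k=\sum_{i\le m}a_i\eta_i$ with $a_i\in\CC(Y)$. All these forms are closed, hence $\sum da_i\wedge\eta_i=0$. Contracting with $\xi$, we get $\sum da_i(\xi)\eta_i=0$, so $da_i(\xi)=0$. Therefore the $a_i$ are constant on $F$, and hence on $Y$. Thus $\eta_1,\ldots,\eta_n$ span a space of dimension $m<\dim Y$ over $\CC$, and the model is resonant, a contradiction.
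\qed

\begin{rem}\label{rem_auto}\rm
In many cases resonance cannot occur. For $n=3$ this follows from Lemma~\ref{L_gen}. In general, suppose that $Y$ is as in Definition~\ref{def_res}, and let $H$ be the subgroup generated by $\nu(Y)$. The rank of $d\pi$ on $H$ is less than $\dim Y\le\min\{\dim H,n-1\}$. So $d\pi$ is neither injective nor surjective on $H$. On $G$ itself it is surjective, by controllability. Hence a model is non-resonant if $\dim G=n$ or if $G$ is a simple Abelian variety. For example, $\omega_1,\ldots,\omega_n$ may be a basis of holomorphic differentials on a curve of genus $n$, or any independent holomorphic differentials on a curve with a simple Jacobian.
\end{rem}

\begin{ex}\label{ex_res}\rm
Resonance does occur. Let $n=5$ and
\begin{displaymath}
g(t)=\Bigl(\frac1{t+1}+\frac{\sqrt2}{t-1},\ 1,\ t,\ t^2,\ t^3\Bigr)^{\!\top}.
\end{displaymath}
A model is given by $G=(\CC^*)^2\times\CC^4$ and
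\begin{displaymath}
\iota(t)=\Bigl(1+t,\,1-t,\,t,\,\frac{t^2}2,\,\frac{t^3}3,\,\frac{t^4}4\Bigr), \qquad
\pi(z_1,z_2,\zeta)=(\log z_1+\sqrt2\log z_2,\ \zeta).
\end{displaymath}
Put $Q_1(\lambda)=(\lambda-t_1)(\lambda-t_3)$ and $Q_2(\lambda)=(\lambda-t_2)(\lambda-t_4)$. The point $\sigma(\bt)$ has coordinates $z_1=Q_1(-1)/Q_2(-1)$ and $z_2=Q_1(1)/Q_2(1)$, while $\zeta$ is polynomial in the coefficients of $Q_1,Q_2$ and vanishes for $Q_1=Q_2$. A monic quadratic polynomial is determined by its values at $\pm1$. Hence $\sigma$ factors through a dominant regular map $(\CC^*)^2\times\CC^2\to S$ in the variables $z_1$, $z_2$, $\rho_1=Q_2(-1)$, $\rho_2=Q_2(1)$. This map lifts to $\widetilde S$.

The plane $z_1=z_2=1$ is connected and is sent to the unit of $G$, so the lift sends it to $o$. The torus $\rho_1=\rho_2=0$ meets this plane and is sent onto $(\CC^*)^2\times\{0\}$. The closure of its image in $\widetilde S$ is a surface through $o$ on which only $\nu^*\Omega_1$ is nonzero. So this system is Abelian, but \eqref{y} satisfies no analytic relation at $\bt=0$.
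\end{ex}

\section{Conditions for existence of an analytic equation}\label{next}

We now apply these results to the optimal time. Denote by $\Sigma\subset U$ the set of points whose optimal control has at most $n-3$ switchings. It has dimension $n-2$ and contains the origin. By \eqref{graph}, it consists exactly of the points represented by some $\bt$ with two equal coordinates.

\begin{thm}[On characterization of Abelian systems]\label{T_dich}
Let the system \eqref{lin} be controllable, let $n\ge3$, and let $\delta$ be sufficiently small.

(i) The optimal time satisfies an analytic equation near each point of $U\setminus\Sigma$.

(ii) If the system is Abelian, then this is also true near each point of $\Sigma$ outside a subset of dimension at most $n-3$.

(iii) If the system is not Abelian, then this is true near no point of $\Sigma$. Moreover, any $C^\infty$ function $P$ satisfying \eqref{eqP} near $x^0\in\Sigma$ has zero Taylor series at $(\theta(x^0),x^0)$.
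\end{thm}

\emph{Proof.} (i) By Lemma~\ref{L_red}, it suffices to show that $y$ is finite at any $\bt^0$ with $\delta>t^0_1>\cdots>t^0_{n-1}\ge0$. If $t^0_{n-1}>0$, then $y$ is an immersion at $\bt^0$ by (C). If $t^0_{n-1}=0$, put $\xi_j=t_j-t^0_j$ for $j\le n-2$ and $\xi_{n-1}=t_{n-1}^{k_1+1}/(k_1+1)$. Then
\begin{displaymath}
y(\bt)-y(\bt^0)=\sum_{j=1}^{n-2}\pm\xi_j\,g(t^0_j)\pm\xi_{n-1}(1,0,\ldots,0)^\top+o(|\xi|).
\end{displaymath}
The $n-1$ vectors in the right hand side are independent, by (C) applied to $g_2,\ldots,g_n$. So $\bt^0$ is isolated in its complex fiber.

(ii) Suppose that the optimal control for $x^0$ has exactly $n-3$ switchings $\tau_1>\cdots>\tau_{n-3}$, and that $\tau$ is outside the exceptional set of Lemma~\ref{L_gen}. The remaining points of $\Sigma$ form a set of dimension at most $n-3$. Let $\bt^0$ represent $x^0$. If its coordinates are distinct, then $y$ is finite at $\bt^0$, as shown above. Otherwise two adjacent coordinates coincide and the others are $\tau_1,\ldots,\tau_{n-3}$, so $\sigma(\bt^0)=\sigma'(\tau)$. The map $\pi|_S$ is finite at this point, hence $y=\pi\circ\sigma$ satisfies an analytic relation at $\bt^0$. Now Lemma~\ref{L_red} applies.

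(iii) Any $x^0\in\Sigma$ is represented by a point with $t^0_1=t^0_2=\theta(x^0)$. So the statement follows from Lemma~\ref{L_red} and Theorem~\ref{T_alg}.
\qed

The next theorem solves the Elimination Problem.

\begin{thm}[On the equation for the optimal time]\label{T_origin}
For a controllable system \eqref{lin} with $n\ge3$, the following statements are equivalent:

(i) the graph of the optimal time is semianalytic near the origin;

(ii) the optimal time satisfies an analytic equation near the origin;

(iii) the system is Abelian and its model is non-resonant.

\noindent For $n=3$, they hold if and only if the system is Abelian.
\end{thm}

\emph{Proof.} We have seen that (i) implies (ii). Lemma~\ref{L_red} and Theorem~\ref{T_rel} give the equivalence of (ii) and (iii), and Remark~\ref{rem_auto} gives the last statement. It remains to derive (i) from (iii).

Let $h=(h_1,\ldots,h_N)$ be coordinates of an affine neighborhood of $o$ in $\widetilde S$, with $h(o)=0$. The statement \eqref{basis} holds for any model. Together with (N) and $\trdeg\FF=1$, it shows that the functions $h_k(\widetilde\sigma(\bt))$ are algebraic over $\CC(s(t_1),\ldots,s(t_{n-1}))$. The function $s$ increases on $[0,\delta]$, and $\dot s>0$ on $(0,\delta]$. Take a small $\varepsilon>0$ and consider $h(\widetilde\sigma(\bt))$, $\bt\in[0,\varepsilon]^{n-1}$, as a function of the variables $s(t_j)$. Its real and imaginary parts are continuous on a closed cube, and they are analytic and algebraic inside it. Hence they are semialgebraic \cite[Proposition~8.1.8]{BCR}. Therefore the set
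\begin{displaymath}
M=\{(\theta,h(\widetilde\sigma(\bt))):\ \varepsilon\ge\theta\ge t_1\ge\cdots\ge t_{n-1}\ge0\}
\end{displaymath}
is given by a semialgebraic condition on $\theta$, $s(\theta)$, $\operatorname{Re}h$, $\operatorname{Im}h$.

By Theorem~\ref{T_rel}, $\widetilde\pi$ is finite at $o$. So there are Weierstrass polynomials $W_k(y,h_k)$ in $h_k$ such that $W_k(\widetilde\pi(h),h_k)=0$ on $(\widetilde S,o)$. Extend $\widetilde\pi$ holomorphically to $(\CC^N,0)$ and divide $y-\widetilde\pi(h)$ successively by $W_1,\ldots,W_N$. The remainder $\rho(y,h)$ is polynomial in $h$, with coefficients holomorphic in $y$. For small $y$ and small $h\in\widetilde S$, the equality $y=\widetilde\pi(h)$ is equivalent to the system
\begin{displaymath}
W_1(y,h_1)=\cdots=W_N(y,h_N)=0, \qquad \rho(y,h)=0 .
\end{displaymath}
Thus the conditions $(\theta,h)\in M$, $y=\widetilde\pi(h)$ are polynomial in $\operatorname{Re}h$ and $\operatorname{Im}h$, with coefficients analytic in $(\theta,y)$. Eliminating $h$ by the Tarski--Seidenberg theorem, we find that the set of pairs $(\theta,y(\bt))$ from \eqref{graph} is semianalytic near the origin. The graph of $\theta(x)$ is the union of its images under two analytic diffeomorphisms.
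\qed

\begin{rem}\rm
A relation $\Psi$ gives the control as well as the time. If the optimal control has $n-1$ switchings and $\nabla\Psi\ne0$ at the corresponding point $y=\frac12(f(\theta)\mp x)$, then the switching times are the zeros of $\nabla\Psi(y)\cdot g(t)$ in $(0,\theta)$.

If (iii) fails, then none of the controllability sets $\{x:\theta(x)\le\theta^0\}$, $0<\theta^0<\delta$, is semianalytic. Indeed, an equation of the boundary near the point $f(\theta^0)$ would give a relation for \eqref{y} at $\bt=0$. In particular, no analytic change of coordinates makes these sets semialgebraic.
\end{rem}

\begin{ex}\rm
Let $Q(t)$ be a real polynomial of degree $2n+1$ with simple roots, $Q(0)=1$. For the system
\begin{displaymath}
\dot x_i=\frac{\dot Q(t)}{2Q(t)}\,x_i-t^{i-1}u, \ \ i=1,\ldots,n,
\end{displaymath}
the forms $g_i\,dt=t^{i-1}dt/\sqrt{Q(t)}$ are a basis of holomorphic differentials on a hyperelliptic curve of genus $n$. The hyperelliptic involution changes their signs. So, up to a constant, \eqref{y} is a sum of $n-1$ values of the Abel map. By Riemann's vanishing theorem, such sums lie on a translate of the zero set of the theta function $\vartheta$ of the curve. Hence the optimal time satisfies the equation
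\begin{displaymath}
\vartheta\bigl(\tfrac12L(f(\theta)-x)+\kappa\bigr)\,\vartheta\bigl(\tfrac12L(f(\theta)+x)+\kappa\bigr)=0,
\end{displaymath}
where $L$ is the inverse of the matrix of $a$-periods and $\kappa$ is a constant vector.
\end{ex}

When the invariants are algebraic, which is the case for rational $A(t)$ and $b(t)$, Abelian systems can be listed. We say that a system is \emph{of power type} if $V$ has a basis
\begin{displaymath}
\varphi^{m_1}\dot\varphi,\ \ldots,\ \varphi^{m_n}\dot\varphi,
\end{displaymath}
where $\varphi$ is a complex-valued function analytic at $t=0$ and $m_i$ are distinct integers. This corresponds to a power moment problem with gaps, in the time $\varphi$, with negative exponents allowed.

\begin{thm}[On algebraic invariants]\label{T_inv}
Let the system \eqref{lin} be controllable, $n\ge3$.

(i) Suppose its invariants are algebraic functions of $t$. Then it is Abelian if and only if all solutions of \eqref{ode} are algebraic or the system is of power type.

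(ii) Suppose $A(t)$ and $b(t)$ are polynomial. Then the optimal time satisfies an analytic equation near the origin if and only if all solutions of \eqref{ode} are polynomials or the system is of power type.
\end{thm}

\emph{Proof.} (i) In both listed cases $\trdeg\FF=1$. Conversely, suppose the system is Abelian and \eqref{ode} has a transcendental solution. Let $\mathcal G$ be the differential Galois group of \eqref{ode} over $\CC(t,\gamma)$. It is an algebraic group acting faithfully on $V$, and its dimension is the transcendence degree of the Picard--Vessiot extension \cite[Ch.~1]{PS}. So $\mathcal G$ is uncountable.

The group $\mathcal G$ permutes the functions \eqref{field}. Hence it acts on $\FF$, and thus on the Riemann surface $C$ of this field. Identify a differential $a\,dc$ on $C$, where $a,c\in\FF$, with the function $a\dot c$. This identification commutes with $\mathcal G$, and it turns $V$ into an invariant space of differentials. It follows that $\mathcal G$ acts on $C$ faithfully and preserves the finite set of poles of differentials from $V$.

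Infinitely many automorphisms can preserve a finite subset of $C$ only if $C$ is a torus and the subset is empty, or $C$ is a sphere and the subset has at most two points. These surfaces do not carry three independent holomorphic differentials. So $C$ is a sphere, and there are one or two poles. Choose a coordinate $\varphi$ on $C$ so that the set of poles is $\{\infty\}$ or $\{0,\infty\}$. As a function of $t$, it is analytic at $t=0$, and $V$ consists of Laurent polynomials in $\varphi$ multiplied by $\dot\varphi$. A subgroup of $\mathcal G$ of index at most two acts by maps $\varphi\mapsto\lambda\varphi+\mu$, with $\mu=0$ if there are two poles.

Suppose that for one of these maps $\lambda$ is not a root of unity. Shifting $\varphi$ if necessary, we may assume that its fixed point is $\varphi=0$. The monomials $\varphi^m\dot\varphi$ are its eigenvectors with distinct eigenvalues, so $V$ is spanned by monomials. Otherwise, since the group is uncountable, it contains a nontrivial translation, and $\infty$ is the only pole. A finite difference lowers the degree of a nonconstant polynomial by exactly one. Hence $V$ is spanned by $\dot\varphi,\varphi\dot\varphi,\ldots,\varphi^{n-1}\dot\varphi$.

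(ii) \emph{Necessity} follows from Theorem~\ref{T_origin} and (i), since the $g_i$ are entire and an entire algebraic function is a polynomial. \emph{Sufficiency.} If the $g_i$ are polynomials, then $y_1,\ldots,y_n$ are $n$ polynomials in $n-1$ variables, so they are algebraically dependent. For a system of power type, write \eqref{y} in the basis $\varphi^{m_i}\dot\varphi$ and replace $y_i$ by $e^{y_i}$ if $m_i=-1$. We get $n$ Laurent polynomials in $\varphi(t_1),\ldots,\varphi(t_{n-1})$, which are again algebraically dependent. In both cases Lemma~\ref{L_red} applies.
\qed

For an autonomous system, the optimal feedback near the origin changes its sign on the \emph{switching surface}, which consists of the points whose optimal control has at most $n-2$ switchings.

\begin{thm}[On autonomous systems]\label{T_aut}
Let $\dot x=Ax+bu$, $|u|\le1$, be a controllable system with constant $A$ and $b$. Consider the condition

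\medskip
$(*)$ $A$ is nilpotent, or $A$ is diagonalizable over $\CC$ and all its eigenvalues are integer multiples of one complex number.
\medskip

(i) For $n\ge3$, the optimal time satisfies an analytic equation near the origin if and only if $(*)$ holds.

(ii) For $n\ge4$, the switching surface lies, near the origin, in the zero set of a nonzero analytic function if and only if $(*)$ holds.
\end{thm}

\emph{Proof.} The switching surface consists of the points
\begin{equation}\label{sw}
x=\mp2\Bigl(f(t_1)-f(t_2)+\cdots+(-1)^{n-1}f(t_{n-2})-\tfrac12f(\theta)\Bigr),
\end{equation}
where $\theta\ge t_1\ge\cdots\ge t_{n-2}\ge0$.

\emph{Necessity.} For $n\ge4$, the expression in brackets has the form considered in Theorem~\ref{T_alg}, with $\theta$ as the last variable. So the system is Abelian in case (ii) by Theorem~\ref{T_alg}, and in case (i) by Theorem~\ref{T_origin}. Thus $\trdeg\FF=1$.

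The space $V$ is spanned by the functions $t^je^{-\lambda t}$, where $\lambda$ is an eigenvalue and $j$ is less than its multiplicity. If some $\lambda$ is multiple, take $v=te^{-\lambda t}$ and $w=e^{-\lambda t}$ in \eqref{field}. We get $t\in\FF$ and $w\in\FF$, so $V\subset\FF$ consists of algebraic functions of $t$. Hence $A$ is nilpotent. If all eigenvalues are simple, take two different exponentials as $v$ and $w$. The ratio of the two functions \eqref{field} is then a nonzero constant times $w$, so again $V\subset\FF$. Two exponentials with rationally independent exponents are algebraically independent. Hence the eigenvalues are integer multiples of one number.

\emph{Sufficiency.} Under $(*)$ the system is of power type, with $\varphi=t$ or $\varphi=e^{-\lambda t}$. So (i) follows from Theorem~\ref{T_inv}. The argument with Laurent polynomials from its proof also applies to \eqref{sw}, since $x$ is a combination of $n-1$ values of $f$ with integer coefficients. This gives (ii).
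\qed

\begin{rem}\rm
Both bounds on $n$ are sharp. For (i) this was noted in Section~\ref{back}. For (ii), let $n=3$. In the coordinates of Section~\ref{back}, the first two components of $f(\theta)-2f(t_1)$ have the leading forms $\theta-2t_1$ and $\frac12\theta^2-t_1^2$. These have no common zero other than the origin. So the map is finite, and the switching surface of every controllable autonomous third order system has an analytic equation near the origin.
\end{rem}

\begin{rem}\rm
Finally, we return to the nonlinear systems of \cite{SI}. Let $\dot x=a(t,x)+b(t,x)u$, $a(t,0)=0$, be real analytic near $(0,0)$ and satisfy the linearizability conditions of \cite[Theorem~4]{SI}. Then a change of variables $z=Z(t,x)$ of class $C^2$, with $Z(t,0)=0$, takes it to $\dot z=-g(t)u$. Its optimal time near the origin equals $\theta(Z(0,x))$.

Put $\mathcal Rc=c_t+c_xa-a_xc$. By induction, $Z_x\mathcal R^kb=-g^{(k)}$ for all $k\ge0$. Taking $n$ values of $k$ for which the vectors $g^{(k)}(0)$ are independent, we see that $Z_x$ is analytic. So $Z(0,\cdot)$ is an analytic local diffeomorphism. Therefore Theorems~\ref{T_dich} and~\ref{T_origin} hold for such nonlinear systems as well, with $V$ defined by their invariants through the equation \eqref{ode}.
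\end{rem}

\begin{thebibliography}{99}

\bibitem{Ax} J.~Ax, Some topics in differential algebraic geometry I: Analytic subgroups of algebraic groups, Amer. J. Math. 94 (1972), 1195--1204.

\bibitem{BCR} A.~Belotto da Silva, O.~Curmi, G.~Rond, A proof of A.~Gabrielov's rank theorem, J. \'Ec. polytech. Math. 8 (2021), 1329--1396 (for Gabrielov's theorem); J.~Bochnak, M.~Coste, M.-F.~Roy, Real Algebraic Geometry, Springer, 1998 (for Proposition~8.1.8).

\bibitem{Bo} A.~Borel, Linear Algebraic Groups, 2nd ed., Springer, 1991.

\bibitem{Br} P.~Brunovsk\'y, Every normal linear system has a regular time-optimal synthesis, Math. Slovaca 28 (1978), 81--100.

\bibitem{Ga} A.~M.~Gabrielov, Formal relations between analytic functions, Math. USSR-Izv. 7 (1973), 1056--1088.

\bibitem{HH} S.~Haddad, A.~Halder, The curious case of integrator reach sets, Part I: Basic theory, arXiv:2102.11423.

\bibitem{KaSt} S.~Karlin, W.~J.~Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, 1966.

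\bibitem{KB} V.~I.~Korobov, A.~N.~Bugaevskaya, The solution of one time-optimal problem on the basis of the Markov moment min-problem with even gaps, Mat. Fiz. Anal. Geom. 10 (2003), 505--523.

\bibitem{KS} V.~I.~Korobov, G.~M.~Sklyar, Time optimality and the power moment problem, Math. USSR-Sb. 62 (1989), 185--206.

\bibitem{KS2} V.~I.~Korobov, G.~M.~Sklyar, Markov power min-moment problem with periodic gaps, J. Math. Sci. 80 (1996), 1559--1581.

\bibitem{KN} M.~G.~Kre\u{\i}n, A.~A.~Nudel'man, The Markov Moment Problem and Extremal Problems, Amer. Math. Soc., 1977.

\bibitem{Li} J.~B.~Little, Translation manifolds and the converse of Abel's theorem, Compositio Math. 49 (1983), 147--171.

\bibitem{Lo} S.~\L ojasiewicz, Introduction to Complex Analytic Geometry, Birkh\"auser, 1991.

\bibitem{M} A.~Markoff, Nouvelles applications des fractions continues, Math. Ann. 47 (1896), 579--597.

\bibitem{Ma} H.~Matsumura, Commutative Ring Theory, Cambridge Univ. Press, 1986.

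\bibitem{Os} W.~F.~Osgood, On functions of several complex variables, Trans. Amer. Math. Soc. 17 (1916), 1--8.

\bibitem{PC} D.~U.~Patil, D.~Chakraborty, Computation of time optimal feedback control using Groebner basis, IEEE Trans. Automat. Control 59 (2014), 2271--2276.

\bibitem{PS} M.~van der Put, M.~F.~Singer, Galois Theory of Linear Differential Equations, Springer, 2003.

\bibitem{Se} J.-P.~Serre, Algebraic Groups and Class Fields, Springer, 1988.

\bibitem{JMAA} G.~M.~Sklyar, S.~Yu.~Ignatovich, A classification of linear time-optimal control problems in a neighborhood of the origin, J. Math. Anal. Appl. 203 (1996), 791--811.

\bibitem{K} K.~Sklyar, On mappability of control systems to linear systems with analytic matrices, Systems Control Lett. 134 (2019), 104572.

\bibitem{SI} K.~V.~Sklyar, S.~Yu.~Ignatovich, Invariants of linear control systems with analytic matrices and the linearizability problem, arXiv:2101.09737.

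\bibitem{SI2} K.~V.~Sklyar, S.~Yu.~Ignatovich, Solving the time-optimal control problem for nonlinear non-autonomous linearizable systems, arXiv:2203.08766.

\end{thebibliography}

\end{document}
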